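\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,geometry}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{exa}[thm]{Example}
\newtheorem{defn}{Definition}[section]
\newtheorem{rem}{Remark}[section]
\numberwithin{equation}{section}
\def\dif{{\mathord{{\rm d}}}}
\def\mR{{\mathbb R}}
\def\mE{{\mathbb E}}
\def\mZ{{\mathbb Z}}
\def\sF{{\mathscr F}}
\def\cC{{\mathcal C}}
\def\cE{{\mathcal E}}
\def\cK{{\mathcal K}}
\DeclareMathOperator{\Arg}{Arg}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\allowdisplaybreaks

\title{\bf Stabilization of McKean--Vlasov equations interacting through the mean when the observation times are staggered}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Discrete-time feedback for a stochastic McKean--Vlasov equation is usually designed as if all particles were observed at the same instants. We keep the observation gap $\delta$, give each particle a clock offset $\theta\delta$, where $\theta$ has an arbitrary law $\nu$ on $[0,1)$, and ask how exponential stability in mean square depends on $\nu$. We treat Lipschitz equations that interact through the mean and have a drift affine in the state, and we assume that one particle is stable when the mean is held at zero.

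For a driftless equation with symmetric linear feedback, we find the exact stability condition in terms of the top eigenvalue of the kernel $1-2|s-t|$ on $L^2(\nu)$. With scalar gains, simultaneous observation tolerates the smallest gain on the mean, and uniform offsets tolerate the largest, which is $\pi^2/4$ times greater. The threshold for uniform offsets remains valid when the feedback of the mean is the Lipschitz gradient of a convex function.

For a scalar equation whose mean grows at rate $\alpha>0$, the order is reversed. A stabilizing feedback of the mean alone, differentiable at zero, exists if and only if
$\mE[(e^{\alpha\delta|\theta-\theta'|}-1)(e^{\alpha\delta(1-|\theta-\theta'|)}-1)]<2$
for two independent offsets $\theta,\theta'$. Only simultaneous observation allows every gap, and uniform offsets are the worst. Stability carries over to large particle systems whose empirical offset law is close to $\nu$.
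\end{abstract}

\noindent AMS Subject Classification (2020): 60H10; 93D15; 93C57; 60K35.

\noindent Keywords: McKean--Vlasov equation; Discrete-time observation; Clock offsets; Stabilization; Hill's equation.

\section{Introduction}

An unstable stochastic differential equation can often be stabilized by a feedback that reads the state only at the times $0,\delta,2\delta,\dots$ and is held constant in between; see Mao \cite{M}. For a single autonomous equation the origin of this grid plays no role. Moving it only translates time.

The situation is different for a stochastic McKean--Vlasov equation (SMVE), which describes a whole population. Wu, Hu, Gao and Yuan \cite{WHGY} introduced the controlled equation
\begin{equation}\label{wu}
\dif x(t)=\big(f(x(t),\mu_t)+u(x(\sigma_t),\mu_{\sigma_t})\big)\dif t+g(x(t),\mu_t)\dif B(t),
\end{equation}
where $\mu_t$ is the law of $x(t)$ and $\sigma_t=\lfloor t/\delta\rfloor\delta$. They gave Lyapunov conditions for stability when $\delta$ is small and considered the associated particle system. Later work treats delay feedback with common noise \cite{CLY}, stability of particle systems and numerical schemes \cite{LGYG}, and the use of mean-field feedback on finite populations \cite{KMP}. In \eqref{wu} all particles share one clock. Particles that are switched on at different moments do not, and their offsets cannot be removed by translating time. This suggests a question:
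\begin{center}
\emph{For a given observation gap, should the particles be observed simultaneously?}
\end{center}

Asynchronous sampling has a long history in finite dimensions. There are results on desynchronized linear systems \cite{KKKK,RF}, random clocks \cite{L}, offsets between a sensor and a controller \cite{WOH}, and sufficient conditions for networks and links with independent clocks \cite{CKF,MXS,XSR}. In load balancing, it is known that agents acting on the same stale information can overreact together \cite{Mi}. When the offsets are uniform and a scalar linear feedback acts on the mean alone, the mean solves $\dot m(t)=\alpha m(t)-\frac k\delta\int_{t-\delta}^tm(s)\dif s$. The stability region of this equation is known \cite{BBM,FHS}, and it already contains the constants $\pi^2/2$ and $2$ that appear below. For a general offset law the equation of the mean is no longer autonomous, and we know of no explicit criterion for it.

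We answer the question in two basic cases. Throughout, the coefficients are Lipschitz, the interaction is through the mean $m_t=\mE x(t)$, the drift is affine in the state, and one particle is assumed to be stable when the mean is held at zero. Our contributions are the following.
\begin{itemize}
\item For $f=0$ and $u=-Kx-\bar Km$ with symmetric gains, stability holds if and only if $K+\bar K>0$ and $\delta(K+\rho(\nu)\bar K)<2I$ (Theorem \ref{T1}). Here $\rho(\nu)\in[4/\pi^2,1]$ is an eigenvalue determined by the offset law $\nu$. It equals $1$ only for simultaneous observation and $4/\pi^2$ only for uniform offsets.

\item The whole benefit of uniform offsets survives for nonlinear feedback. For $f=0$ and $u=-kx-\nabla\Phi(m)$, with $\Phi$ convex and $\nabla\Phi$ $L$-Lipschitz, the sharp condition $\delta(k+4L/\pi^2)<2$ gives stability in every dimension (Theorem \ref{T2}).

\item For a scalar equation whose mean grows at rate $\alpha>0$, we decide for every $\nu$ whether some feedback of the mean alone, differentiable at zero, stabilizes it. The answer is one explicit inequality, $\alpha\delta<a_*(\nu)$. The same inequality suffices when the drift of the mean is any nondecreasing $\alpha$-Lipschitz function (Theorem \ref{T3}). Here $a_*(\nu)\in[2,\infty]$ is infinite only for simultaneous observation and equals $2$ only for uniform offsets.

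\item Stability passes to all large particle systems whose empirical offset law is close to $\nu$. For linear drift and feedback, the conditions for the empirical offset law are necessary for every number of particles (Theorem \ref{T4}).
\end{itemize}
Thus the best offset law for the first problem is the worst for the second, and conversely. The main difficulty is the necessity in Theorem \ref{T3}, where all gains must be excluded at once. We show that the Floquet solutions of the mean solve a Hill equation with weight $\nu$, and we use the fact that its discriminant has only positive zeros.

Section 2 describes the model and the quantities $\rho(\nu)$ and $a_*(\nu)$. Section 3 proves the stability criteria. Section 4 deals with particle systems and ends with an example.

\section{Preliminaries}

\subsection{Notations}
Let $(\Omega,\sF,\{\sF_t\},P)$ satisfy the usual conditions and carry a Brownian motion $B$. Let $\theta$ be an $\sF_0$-measurable random variable with law $\nu$ on $[0,1)$. The particle is observed at the times $(n+\theta)\delta$, $n\ge0$. We set
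$$\sigma_t=\delta\big(\theta+\lfloor t/\delta-\theta\rfloor\big),\qquad t\in\mR.$$
Observation is \emph{simultaneous} if $\nu$ is a Dirac measure, and the offsets are \emph{uniform} if $\nu$ is Lebesgue measure. Put $\hat\nu(j)=\mE e^{2\pi ij\theta}$. We identify square integrable functions of $\theta$ with elements of $L^2(\nu)$, whose norm and inner product are $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$. Inequalities between symmetric matrices are meant in the sense of quadratic forms. The letters $C,\lambda$ denote positive constants that may change from line to line.

\subsection{The controlled equation}
Consider in $\mR^d$ the equation
\begin{equation}\label{E}
\begin{cases}
\dif x(t)=\big(Ax(t)+b(m_t)+v(t)\big)\dif t+g(x(t),m_t)\dif B(t),\quad x(0)=x_0,\\
v(t)=v_0\ \ (t<\theta\delta),\qquad v(t)=-Kx(\sigma_t)-h(m_{\sigma_t})\ \ (t\ge\theta\delta).
\end{cases}
\end{equation}
Here $A,K$ are matrices, $m_t=\mE x(t)$, and $m_{\sigma_t}$ is the deterministic function $m$ evaluated at the random time $\sigma_t$. The data $x_0,v_0$ are $\sF_0$-measurable and square integrable, and $v_0$ is the control in force before the first observation. For $\theta=0$, Eq.~\eqref{E} is a special case of \eqref{wu}. We make two assumptions, neither of which involves $\nu$.
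\begin{itemize}
\item[(H1)] The functions $b,h,g$ are globally Lipschitz and vanish at the origin.
\item[(H2)] The solutions of the one-particle equation
$$\dif z(t)=\big(Az(t)-Kz(\lfloor t/\delta\rfloor\delta)\big)\dif t+g(z(t),0)\dif B(t)$$
satisfy $\mE|z(t)|^2\le Ce^{-\lambda t}|z(0)|^2$ for all $z(0)\in\mR^d$.
\end{itemize}
Write $S(t)=\mE|x(t)|^2+\mE|v(t)|^2$ and $S_0=\mE|x_0|^2+\mE|v_0|^2$. Under (H1), Picard iteration and Gronwall's inequality give a unique solution, with $S(t)\le C_TS_0$ for $t\le T$.

\begin{defn}
Eq.~\eqref{E} is \emph{stable} (exponentially, in mean square) if there are $C,\lambda>0$ such that $S(t)\le Ce^{-\lambda t}S_0$ for all $t\ge0$ and all data.
\end{defn}

Rescaling time multiplies $A,b,K,h$ by $\delta$ and $g$ by $\sqrt\delta$. \emph{In all proofs we therefore take $\delta=1$.}

The conditional means $y(t)=\mE[x(t)|\theta]$ and $\bar v(t)=\mE[v(t)|\theta]$ solve
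\begin{equation}\label{Y}
\dot y=Ay+b(m_t)+\bar v,\qquad m_t=\mE y(t),\qquad \bar v(t)=-Ky(\sigma_t)-h(m_{\sigma_t})\quad(t\ge\theta\delta),
\end{equation}
with $y(0)=y_0$ and $\bar v(t)=\bar v_0$ for $t<\theta\delta$. Every pair $y_0,\bar v_0\in L^2(\nu)$ can occur. Put $\bar S_0=\|y_0\|^2+\|\bar v_0\|^2$.

\begin{lem}\label{L1}
Assume {\rm(H1)} and {\rm(H2)}.
\begin{itemize}
\item[(i)] Fix $\theta$, and replace $m$ in \eqref{E} by a continuous adapted process $a$ with locally bounded second moment. Then, with constants independent of $\theta$ and $a$,
$$S(t)\le Ce^{-\lambda t}S_0+C\sup_{s\le t}e^{-\lambda(t-s)}\mE|a_s|^2.$$
\item[(ii)] Eq.~\eqref{E} is stable if and only if there are $C,\lambda$ such that $|m_t|^2\le Ce^{-\lambda t}\bar S_0$ for all solutions of \eqref{Y}. In that case $\|y(t)\|$ and $\|\bar v(t)\|$ also decay exponentially.
\end{itemize}
\end{lem}

\begin{proof}
Choose an integer $n$ with $\mE|z(n)|^2\le\frac14|z(0)|^2$, and let $t_j=jn+\theta$. On $[t_j,t_{j+1}]$, compare $x$ with the solution of the one-particle equation started from $x(t_j)$ and driven by the same noise. Gronwall's inequality gives
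$$\mE|x(t_{j+1})|^2\le\tfrac12\mE|x(t_j)|^2+C\sup_{t_j\le s\le t_{j+1}}\mE|a_s|^2.$$
Iterating, and using Gronwall's inequality on $[0,t_0]$ and between the $t_j$, we get (i) for any $\lambda<(\log2)/n$. Sufficiency in (ii) follows from (i) by conditioning on $\theta$. The remaining assertions follow from Jensen's inequality, applied with the data $x_0=y_0$, $v_0=\bar v_0$.
\end{proof}

\subsection{Two functionals of the offset law}
Let $\rho(\nu)$ be the largest eigenvalue of the operator
$$(\cC f)(s)=\int(1-2|s-t|)f(t)\nu(\dif t)\qquad\text{on }L^2(\nu).$$
For $a>0$, define
$$\Gamma(a,\nu)=\frac12\iint\big(e^{a|s-t|}-1\big)\big(e^{a(1-|s-t|)}-1\big)\nu(\dif s)\nu(\dif t).$$
If $\nu$ is a Dirac measure, then $\Gamma=0$ and we put $a_*(\nu)=\infty$. Otherwise $\Gamma(\cdot,\nu)$ increases strictly from $0$ to $\infty$, and we define $a_*(\nu)$ by $\Gamma(a_*(\nu),\nu)=1$. In both cases, $\Gamma(a,\nu)<1$ if and only if $a<a_*(\nu)$.

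The number $4/\rho(\nu)$ is the first antiperiodic eigenvalue of a string with mass distribution $\nu$. The bounds in (i) below are thus classical estimates of Lyapunov type; see \cite{Kr}. We include the short proof.

\begin{lem}\label{L2}
\begin{itemize}
\item[(i)] $\cC\ge0$ and $4/\pi^2\le\rho(\nu)\le1$. The lower bound is attained exactly for uniform offsets, and the upper bound exactly for simultaneous observation.
\item[(ii)] $a_*(\nu)\ge2$, with equality exactly for uniform offsets.
\item[(iii)] If $\nu$ is uniform on $\{0,\frac1n,\dots,\frac{n-1}n\}$ with $n\ge2$, then
$$\rho(\nu)=\Big(n\sin\frac\pi{2n}\Big)^{-2},\qquad a_*(\nu)=n\log\frac{n+1}{n-1}.$$
\end{itemize}
\end{lem}

\begin{proof}
Put $f_j(s)=e^{\pi ijs}$. For $|r|\le1$ we have $1-2|r|=\frac4{\pi^2}\sum_{j\,\mathrm{odd}}j^{-2}f_j(r)$. Hence $\cC$ is nonnegative with trace $1$, and $\rho\le1$. Equality means that the Hilbert--Schmidt norm is $1$, that is, $s=t$ for $\nu\otimes\nu$-almost all $(s,t)$. Next,
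$$\rho(\nu)\ge\langle\cC f_1,f_1\rangle=\frac4{\pi^2}\sum_{j\in\mZ}\frac{|\hat\nu(j)|^2}{(2j+1)^2},$$
which exceeds $4/\pi^2$ unless $\nu$ is uniform. For uniform $\nu$ the $f_j$ with $j$ odd are orthonormal, so $\rho=4/\pi^2$.

Expanding $e^{ar}+e^{a(1-r)}$ in a Fourier series on $[0,1]$ gives
\begin{equation}\label{Gam}
\Gamma(a,\nu)-1=(e^a-1)\Big(\frac12-\sum_{j\in\mZ}\frac{a\,|\hat\nu(j)|^2}{a^2+4\pi^2j^2}\Big).
\end{equation}
At $a=2$ the term $j=0$ equals $\frac12$, which proves (ii).

In (iii), two functions $f_j,f_{j'}$ with odd indices coincide in $L^2(\nu)$ if $j\equiv j'\pmod{2n}$, and are orthogonal otherwise. So the eigenvalues of $\cC$ are $\frac4{\pi^2}\sum_l(j+2nl)^{-2}=(n\sin\frac{\pi j}{2n})^{-2}$ with $j$ odd. The sum in \eqref{Gam} equals $\frac1{2n}\coth\frac a{2n}$, which gives $a_*$.
\end{proof}

\section{Exponential stability in mean square}

We begin with equations that have no drift, so that any instability of the uncontrolled equation comes from the noise. When $A=0$ we have $\mE z(n\delta)=(I-\delta K)^nz(0)$. For symmetric $K$, (H2) therefore implies
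\begin{equation}\label{K}
0<\delta K<2I.
\end{equation}

\begin{thm}\label{T1}
Assume {\rm(H1)} and {\rm(H2)}. Let $A=0$, $b=0$ and $h(m)=\bar Km$, where $K$ and $\bar K$ are symmetric. Then Eq.~\eqref{E} is stable if and only if
\begin{equation}\label{C1}
K+\bar K>0\qquad\text{and}\qquad\delta\big(K+\rho(\nu)\bar K\big)<2I.
\end{equation}
\end{thm}

\begin{proof}
The proof has three parts.

(i) \emph{An energy identity.} For $n\ge0$, define $X_n=y(n+\theta)$ and $V_n=X_{n+1}-X_n$ in $L^2(\nu)$. Put $V_{-1}=\bar v_0$ and $X_{-1}=X_0-V_{-1}$. Since $y$ is piecewise linear, for $s\in[0,1)$ we have
$$m_{n+s}=\mE X_n+\mE[(s-\theta)_+V_n]-\mE[(\theta-s)_+V_{n-1}].$$
Let $Hf=Kf+\bar K\mE f$ and $(Rf)(s)=\bar K\int(s-t)_+f(t)\nu(\dif t)$. The feedback law becomes
\begin{equation}\label{rec}
V_n+HX_n+RV_n-R^*V_{n-1}=0,\qquad n\ge0.
\end{equation}
Set
$$P_n=X_n+X_{n+1},\qquad D_n=V_n+V_{n-1}=P_n-P_{n-1},\qquad Q=2I-K-\bar K\cC.$$
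We have $4X_n=P_n+P_{n-1}-(V_n-V_{n-1})$ and $2(R+R^*)=\bar K(\mE-\cC)$. Multiplying \eqref{rec} by $4$ therefore gives
\begin{equation}\label{leap}
Q(V_n-V_{n-1})+H(P_n+P_{n-1})+2(I+R-R^*)D_n=0.
\end{equation}
This is a leapfrog scheme for a damped oscillator, and we use its usual energy $\cE_n=\langle QV_n,V_n\rangle+\langle HP_n,P_n\rangle$. The operators $Q,H$ are symmetric and $R-R^*$ is skew. Taking the inner product of \eqref{leap} with $D_n$, we obtain
\begin{equation}\label{en}
\cE_n-\cE_{n-1}=-2\|D_n\|^2.
\end{equation}

(ii) \emph{Sufficiency.} The spectrum of the projection $\mE$ lies in $\{0,1\}$, and that of $\cC$ in $[0,\rho(\nu)]$. By \eqref{K} and \eqref{C1}, both $H$ and $Q$ are coercive. Eq.~\eqref{leap} at the indices $n$ and $n+1$ gives
$$\|HP_n+QV_n\|\le C\|D_n\|,\qquad\|HP_n-QV_n\|\le C\|D_{n+1}\|.$$
Hence $\cE_{n+1}\le\cE_n\le C(\|D_n\|^2+\|D_{n+1}\|^2)\le C(\cE_{n-1}-\cE_{n+1})$. So $\cE_n\le Ce^{-\lambda n}\bar S_0$, and Lemma \ref{L1} applies.

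(iii) \emph{Necessity.} If Eq.~\eqref{E} is stable, then $P_n,V_n\to0$, and \eqref{en} gives $\cE_{-1}=2\sum_{n\ge0}\|D_n\|^2$. If this sum vanishes, then $P_n=P_{-1}$ and $V_n=\pm V_{-1}$ for all $n$, so $P_{-1}=V_{-1}=0$. Thus $\cE_{-1}>0$ for every nonzero pair $(P_{-1},V_{-1})$, and every pair in $L^2(\nu)$ comes from some data. Let $\xi\in\mR^d\setminus\{0\}$, and let $f$ be a real eigenfunction of $\cC$ for $\rho(\nu)$. The pairs $(\xi,0)$ and $(0,f\xi)$ give the two inequalities in \eqref{C1}.
\end{proof}

For scalar gains $k,\bar k$, condition \eqref{C1} reads $-k<\bar k<(2/\delta-k)/\rho(\nu)$. By Lemma \ref{L2}, every departure from simultaneous observation enlarges this interval. The next theorem shows that the upper limit for uniform offsets is not a purely linear phenomenon. Its proof uses a multiplier of Popov--Yakubovich type and the homotopy argument of Megretski and Rantzer \cite{MR}. The point is that one multiplier reaches the linear threshold exactly.

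\begin{thm}\label{T2}
Assume {\rm(H1)} and {\rm(H2)}, and let the offsets be uniform. Let $A=0$, $b=0$, $K=kI$ and $h=\nabla\Phi$, where $\Phi$ is convex and $\nabla\Phi$ is $L$-Lipschitz, $L>0$. If
$$\delta\Big(k+\frac4{\pi^2}L\Big)<2,$$
then Eq.~\eqref{E} is stable. If this inequality fails, Eq.~\eqref{E} is not stable for $\Phi(m)=L|m|^2/2$.
\end{thm}

\begin{proof}
The last assertion is contained in Theorem \ref{T1}. Put $q=1-k$, so that $|q|<1$ by \eqref{K}. The hypothesis is $L<L_*:=\pi^2(1+q)/4$. In this proof $\|\cdot\|_2$ is the norm of $L^2(\mR)$.

(i) \emph{A convolution equation.} Extend $m$ by zero on $(-\infty,-1]$ and linearly on $[-1,0]$. Let $G(t)=\nabla\Phi(m_t)$ and $\Lambda(t)=(1-|t|)_+$. The function $y$ is piecewise linear, and
\begin{equation}\label{X}
y(n+1+\theta)=qy(n+\theta)-G(n+\theta),\qquad n\ge0.
\end{equation}
Hence $y(t+1)-qy(t)=-\sum_n\Lambda(t-n-\theta)G(n+\theta)$ for $t\ge1$. Averaging over $\theta$ gives $m_{t+1}-qm_t=-(\Lambda*G)(t)$ for $t\ge1$.

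Let $p(t)=\sum_{n\ge0}q^n\Lambda(t-n-1)$. This function is supported in $[0,\infty)$, belongs to $W^{1,1}(\mR)$, decays exponentially, and satisfies $p(t+1)-qp(t)=\Lambda(t)$. Define $r$ by
\begin{equation}\label{conv}
m=r-p*\nabla\Phi(m).
\end{equation}
Then $r$ is locally Lipschitz, $r=0$ on $(-\infty,-1]$, and $r(t+1)=qr(t)$ for $t\ge1$. Therefore $\|r\|_{H^1}^2\le C\bar S_0$.

(ii) \emph{A frequency inequality.} The Fourier transform of $p$ is
$$\hat p(\omega)=\frac{\hat\Lambda(\omega)}{e^{i\omega}-q},\qquad\hat\Lambda(\omega)=\frac{4\sin^2(\omega/2)}{\omega^2}.$$
We claim that, with $\beta=2(1+q)$,
\begin{equation}\label{freq}
\frac1{L_*}+\re\hat p(\omega)-\frac\beta\omega\im\hat p(\omega)\ge0\qquad(\omega\ne0).
\end{equation}
We may assume that $\omega>0$ and $\hat\Lambda(\omega)>0$. Multiply the left side by $|e^{i\omega}-q|^2/\hat\Lambda(\omega)$. Since $|e^{i\omega}-q|^2\ge(1+q)^2\sin^2(\omega/2)$, the result satisfies
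$$\frac{|e^{i\omega}-q|^2}{L_*\hat\Lambda(\omega)}+\cos\omega-q+\beta\frac{\sin\omega}\omega\ \ge\ (1+q)\Big(\frac{\omega^2}{\pi^2}-1+\frac{2\sin\omega}\omega\Big).$$
For $\omega\le\pi$, Euler's product gives
$$\frac{\sin\omega}\omega\ge\Big(1-\frac{\omega^2}{\pi^2}\Big)\prod_{n\ge2}(1-n^{-2})=\frac12\Big(1-\frac{\omega^2}{\pi^2}\Big).$$
For $\omega\ge\pi$, we have $\frac{2\sin\omega}\omega\ge-\frac{2(\omega-\pi)}\pi\ge1-\frac{\omega^2}{\pi^2}$. This proves \eqref{freq}.

(iii) \emph{An a priori estimate.} Suppose that $m,r\in H^1(\mR)$ satisfy \eqref{conv}. Then $G\in H^1$ and $\int G\cdot\dot m\,\dif t=\int\frac{\dif}{\dif t}\Phi(m_t)\dif t=0$. By \cite[Theorem 2.1.5]{N},
$$(\nabla\Phi(\xi)-\nabla\Phi(\xi'))\cdot(\xi-\xi')\ge L^{-1}|\nabla\Phi(\xi)-\nabla\Phi(\xi')|^2,$$
so $\dot G\cdot\dot m\ge|\dot G|^2/L$ almost everywhere. Plancherel's theorem and \eqref{freq} now give
\begin{align*}
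0&\le\int\big(\dot G\cdot\dot m-L^{-1}|\dot G|^2+\beta G\cdot\dot m\big)\dif t\\
&=\int\dot G\cdot(\dot r-\beta r)\dif t-\frac1{2\pi}\int\Big(\frac1L+\re\hat p-\frac\beta\omega\im\hat p\Big)\omega^2|\hat G|^2\dif\omega\\
&\le\|\dot G\|_2\|\dot r-\beta r\|_2-(L^{-1}-L_*^{-1})\|\dot G\|_2^2.
\end{align*}
Thus $\|\dot G\|_2\le C\|r\|_{H^1}$. Since $\int p=1/k$ and $\int|tp(t)|\dif t<\infty$, we have $\|p*G-G/k\|_2\le C\|\dot G\|_2$. Finally $G\cdot m\ge0$, so
\begin{equation}\label{ap}
\|m\|_2\le\|m+G/k\|_2\le C_0\|r\|_{H^1}.
\end{equation}
The constant $C_0$ depends only on $k$ and $L$. In particular, \eqref{ap} also holds with $s\Phi$ in place of $\Phi$, for $s\in[0,1]$.

(iv) \emph{Conclusion.} Call $s\in[0,1]$ good if, for every $r\in H^1$ vanishing on $(-\infty,-1]$, the solution of the Volterra equation $m=r-s\,p*\nabla\Phi(m)$ that vanishes there belongs to $H^1$. Clearly $0$ is good. Let $s$ be good, and let $m$ solve the equation with parameter $s'$. On $(-\infty,T]$, the function $m$ coincides with the solution for the parameter $s$ and the input
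$$r-(s'-s)\,p*\big(1_{(-\infty,T]}\nabla\Phi(m)\big)\in H^1.$$
By \eqref{ap},
$$\|m\|_{L^2(-\infty,T)}\le C_0\|r\|_{H^1}+C_0L\|p\|_{W^{1,1}}|s'-s|\,\|m\|_{L^2(-\infty,T)}.$$
If $|s'-s|$ is smaller than a fixed constant, it follows that $m\in L^2$, and then $m\in H^1$ because $p\in W^{1,1}$. After finitely many steps we see that $1$ is good.

Consequently, the solutions of \eqref{Y} satisfy
$$\sum_{n\ge0}\mE|G(n+\theta)|^2=\int_0^\infty|G|^2\dif t\le C\bar S_0.$$
Put $\bar S_n=\|y(n)\|^2+\|\bar v(n)\|^2$ for $n\ge1$. By \eqref{X}, $\sum_{n\ge0}\bar S_n\le C\bar S_0$. Restarting at time $n$, we see that the tails $\Sigma_n=\sum_{j\ge n}\bar S_j$ satisfy $\Sigma_n\le C(\Sigma_n-\Sigma_{n+1})$. They decay geometrically, and Lemma \ref{L1} completes the proof.
\end{proof}

We now turn to an instability created by the interaction. Let $d=1$ and $K=0$, so that the feedback depends on the mean alone. Write $F(m)=Am+b(m)$. The mean then satisfies the closed equation
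\begin{equation}\label{m}
\dot m_t=F(m_t)-\mE h(m_{\sigma_t}),\qquad t\ge\delta.
\end{equation}
We need three lemmas, stated for $\delta=1$.

\begin{lem}\label{L3}
Let $\Gamma(\alpha,\nu)<1$. There is $\varepsilon_0=\varepsilon_0(\alpha,\nu)>0$ with the following property. If $F$ is nondecreasing and $\alpha$-Lipschitz, $F(0)=0$, and $h(m)=F(m)+\varepsilon m$ with $0<\varepsilon\le\varepsilon_0$, then $|m_t|^2\le Ce^{-\varepsilon t}\bar S_0$.
\end{lem}

\begin{proof}
Write $\Gamma=\Gamma(\alpha,\nu)$ and $R=e^\alpha/(1-\Gamma)$. For a measurable function $c$ with values in $[0,\alpha]$, put
$$(\cK_cf)(t)=\mE\int_{\sigma_t}^tc(s)f(s)\dif s.$$
Let $\phi(t)=\mE e^{\alpha(t-\sigma_t)}\in[1,e^\alpha]$. We first show that
\begin{equation}\label{super}
\phi-\cK_\alpha\phi=1-\Gamma.
\end{equation}
Take two offsets $\theta,\theta'$, with last observation times $\sigma_t'\le\sigma_t$, and put $r=\sigma_t-\sigma_t'$. Then
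\begin{align*}
e^{\alpha(t-\sigma'_t)}-\alpha\int_{\sigma_t}^te^{\alpha(s-\sigma'_s)}\dif s&=e^{\alpha r},\\
e^{\alpha(t-\sigma_t)}-\alpha\int_{\sigma'_t}^te^{\alpha(s-\sigma_s)}\dif s&=1-e^\alpha+e^{\alpha(1-r)}.
\end{align*}
The sum of the right sides is $2-(e^{\alpha r}-1)(e^{\alpha(1-r)}-1)$, and $r$ equals $|\theta-\theta'|$ or $1-|\theta-\theta'|$. Averaging over independent $\theta,\theta'$ proves \eqref{super}. In particular, $\cK_\alpha\phi\le(1-1/R)\phi$.

Since $F$ is monotone and Lipschitz, $\frac{\dif}{\dif t}F(m_t)=c(t)\dot m_t$ almost everywhere, with $0\le c\le\alpha$. So \eqref{m} reads
$$\dot m_t=(\cK_c\dot m)(t)-\varepsilon\mE m_{\sigma_t},\qquad t\ge1.$$
Let $\ell=1$ on $[0,1)$ and $\ell=1+\cK_c\ell$ on $[1,\infty)$. By \eqref{super}, $\phi/(1-\Gamma)$ is a supersolution of this equation. Monotone iteration from the constant $1$ therefore gives a solution with $1\le\ell\le R$. Put $\eta=\dot m+\varepsilon\ell m$. For almost every $t\ge1$,
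$$\eta(t)=(\cK_c\eta)(t)+\varepsilon\mE(m_t-m_{\sigma_t})+\varepsilon\mE\int_{\sigma_t}^tc(s)\ell(s)(m_t-m_s)\dif s,$$
and hence
\begin{equation}\label{eta}
|\eta(t)|\le(\cK_\alpha|\eta|)(t)+\varepsilon R\int_{t-1}^t|\dot m_s|\dif s.
\end{equation}
Let $n_T$ be the essential supremum of $e^{\varepsilon t/2}|\eta(t)|/\phi(t)$ on $[0,T]$. It is finite, and $n_1^2\le C\bar S_0$. From $\dot m=-\varepsilon\ell m+\eta$ we obtain, on $[0,T]$,
$$e^{\varepsilon t/2}|m_t|\le|m_0|+2Rn_T/\varepsilon,\qquad e^{\varepsilon t/2}|\dot m_t|\le\varepsilon R|m_0|+3R^2n_T.$$
Substitution into \eqref{eta} yields
$$n_T\le n_1+e^{\varepsilon/2}\big[(1-1/R+3\varepsilon R^3)n_T+\varepsilon^2R^2|m_0|\big].$$
For small $\varepsilon$ the coefficient of $n_T$ on the right is less than $1$. Then $n_T^2\le C\bar S_0$ uniformly in $T$, and the assertion follows.
\end{proof}

\begin{lem}\label{L4}
Let $t_1>0$ and $t_2,t_3,\ldots\ge0$ be summable, and let
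$$\Pi(\zeta)=\prod_j(1+t_j\zeta)=1+e_1\zeta+e_2\zeta^2+\cdots.$$
Suppose that $\re\zeta\le0<\im\zeta$ and $\sum_j\Arg(1+t_j\zeta)<\pi$. Write $\Pi(\zeta)=1-P|\zeta|^2+Q\zeta$ with real $P,Q$. Then $e_1P\ge e_2Q$.
\end{lem}

\begin{proof}
Write the $n$th partial product as $\Pi_n=1-P_n|\zeta|^2+Q_n\zeta$, with $P_0=Q_0=0$. Put $s_n=t_1+\dots+t_n$ and $\Psi_n=\sum_{j\le n}\Arg(1+t_j\zeta)$. Since $\zeta^2=2(\re\zeta)\zeta-|\zeta|^2$, we have $P_n=P_{n-1}+t_nQ_{n-1}$.

For $n\ge1$ we have $0<\Psi_n<\pi$, so $Q_n=\im\Pi_n/\im\zeta>0$. By subadditivity of $\arctan$,
$$\Psi_n\ge\sum_{j\le n}\arctan(t_j\im\zeta)\ge\arctan(s_n\im\zeta).$$
Therefore
$$\frac{Q_{n+1}}{Q_n}=1+t_{n+1}\big(\re\zeta+\im\zeta\,\cot\Psi_n\big)\le1+\frac{t_{n+1}}{s_n}=\frac{s_{n+1}}{s_n}.$$
Thus $Q_n/s_n$ decreases to $Q/e_1$. It follows that
$$P=\sum_nt_nQ_{n-1}\ge\frac Q{e_1}\sum_nt_ns_{n-1}=\frac{Qe_2}{e_1}.\qedhere$$
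\end{proof}

\begin{lem}\label{L5}
Let $\Gamma(\alpha,\nu)\ge1$. For every $k\in\mR$, the equation
\begin{equation}\label{lin}
\dot m_t=\alpha m_t-k\mE m_{\sigma_t},\qquad t\in\mR,
\end{equation}
has a nonzero complex solution with $m_{t+1}=zm_t$ for some $|z|\ge1$.
\end{lem}

\begin{proof}
We proceed in four steps. The second is standard Floquet theory; compare \cite{Kr}.

(i) \emph{Reduction to Hill's equation.} Let $\tilde\nu$ be the $1$-periodic extension of $\nu$. For continuous $m$, the function $t\mapsto\mE m_{\sigma_t}=\int_{(t-1,t]}m\,\dif\tilde\nu$ has distributional derivative $(m_t-m_{t-1})\tilde\nu(\dif t)$. Suppose that $m_{t+1}=zm_t$ with $z\ne0,1$, and that $m$ solves
\begin{equation}\label{hill}
\ddot m=\alpha\dot m-\kappa\,m\,\tilde\nu
\end{equation}
with $\kappa=k(1-1/z)$. Then $\dot m_t-\alpha m_t+k\mE m_{\sigma_t}$ is constant. A unit shift multiplies this constant by $z\neq1$, so it is zero. Hence $m$ solves \eqref{lin}.

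(ii) \emph{The discriminant.} For complex $\kappa$, consider the monodromy matrix $(m_0,\dot m_{0-})\mapsto(m_1,\dot m_{1-})$ of \eqref{hill}. Its determinant is $e^\alpha$, because the Wronskian satisfies $\dot W=\alpha W$. Put $\chi(t)=(e^{\alpha t}-1)/\alpha$. Iterating the variation of constants formula shows that its trace is
$$\Delta(\kappa)=1+e^\alpha+\sum_{n\ge1}c_n(-\kappa)^n,$$
where
$$c_n=\int_{0\le s_1<\dots<s_n<1}\chi(s_2-s_1)\cdots\chi(s_n-s_{n-1})\,\chi(1+s_1-s_n)\,\nu^{\otimes n}(\dif s).$$
In particular, $c_1=\chi(1)$ and $c_2=\Gamma(\alpha,\nu)/\alpha^2$. Since $\chi(t)\le te^{\alpha t}$, we have $c_n\le e^\alpha n^{-n}/n!$. So $\Delta$ is entire of order at most $\frac12$.

If $\Delta(\kappa)=0$, then \eqref{hill} has a nonconstant solution with $m_{t+1}=ie^{\alpha/2}m_t$. Multiply \eqref{hill} by $e^{-\alpha t}\overline{m_t}$ and integrate over $[0,1)$. The boundary terms cancel, and
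$$\int_0^1e^{-\alpha t}|\dot m_t|^2\dif t=\kappa\int e^{-\alpha t}|m_t|^2\nu(\dif t).$$
Thus all zeros $\kappa_j$ of $\Delta$ are positive. Put $\gamma=1/(1+e^\alpha)$ and $\tau=1-2\gamma=\tanh(\alpha/2)$. Hadamard's factorization theorem gives
$$\Pi(\zeta):=\gamma\Delta(-k\zeta)=\prod_j(1+t_j\zeta),\qquad t_j=k/\kappa_j.$$
The first two coefficients of $\Pi$ are
\begin{equation}\label{e12}
e_1=\frac k\alpha\,\tau,\qquad e_2=\frac{k^2}{\alpha^2}\,\gamma\,\Gamma(\alpha,\nu).
\end{equation}
Let $J(w)=\gamma/w+(1-\gamma)w$, and define the entire function
$$D(w)=\frac w{w-1}\big(\Pi(w-1)-J(w)\big).$$
It is real on $\mR$, with $D(0)=\gamma$ and $D(1)=e_1-\tau$. If $D(w)=0$ and $w\ne1$, then $z=1/w$ satisfies $\Delta(k(1-1/z))=z+e^\alpha/z$. So $z$ is an eigenvalue of the monodromy matrix, and (i) gives a solution of \eqref{lin} with multiplier $z$.

If $k=\alpha$, the constants solve \eqref{lin}. If $k<\alpha$, then $D$ has a zero in $(0,1)$. It remains to show that, for $k>\alpha$, $D$ has a zero in the closed unit disc. In this case \eqref{e12} gives
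\begin{equation}\label{ratio}
e_1>\tau,\qquad e_2/e_1>\gamma/\tau.
\end{equation}

(iii) \emph{Behaviour on the unit circle.} For $\varphi\in[0,\pi]$, let $w=e^{i\varphi}$, $\zeta=w-1$ and $r=|\zeta|^2$. Then $r$ increases from $0$ to $4$, and
$$J(w)=\cos\varphi+i\tau\sin\varphi=1-\gamma r+\tau\zeta.$$
Put $Z(\varphi)=\Pi(\zeta)/J(w)$ and $c=1-\tau^2$. We have
$$\log|Z|^2=\sum_j\log\big(1+r(t_j^2-t_j)\big)-\log U(r),\qquad U(r)=1-cr+cr^2/4.$$
By Lemma \ref{L2}(ii), $\alpha\ge2$, so $c\le\cosh^{-2}(1)<\frac12$. Therefore
$$UU''-(U')^2=\tfrac c2\,(1-c-c\cos^2\varphi)>0.$$
Hence $\log|Z|^2$ is a concave function of $r\in[0,4)$, and it vanishes at $r=0$. So there is $\varphi_1\in[0,\pi]$ such that
\begin{equation}\label{mod}
|Z|\ge1\ \text{ on }[0,\varphi_1],\qquad|Z|\le1\ \text{ on }(\varphi_1,\pi].
\end{equation}

The function $\Theta(\varphi)=\sum_j\Arg(1+t_j\zeta)-\Arg J(w)$ is a continuous argument of $Z$ on $[0,\pi)$. We claim that
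\begin{equation}\label{arg}
\Theta>0\quad\text{on }(0,\varphi_1]\cap(0,\pi).
\end{equation}
This holds for small $\varphi$, because $Z=1+i(e_1-\tau)\varphi+O(\varphi^2)$. Suppose that $\Theta$ vanishes at some point of this interval. At that point $\sum_j\Arg(1+t_j\zeta)=\Arg J(w)<\pi$ and $\Pi(\zeta)=|Z|(1-\gamma r+\tau\zeta)$. In the notation of Lemma \ref{L4},
$$Q=|Z|\tau,\qquad P=|Z|\gamma-(|Z|-1)/r\le|Z|\gamma.$$
That lemma gives $e_2/e_1\le\gamma/\tau$, contrary to \eqref{ratio}. This proves \eqref{arg}.

(iv) \emph{The argument principle.} Suppose that $D$ has no zero in the closed unit disc. Then it has a holomorphic logarithm there, real on $[-1,1]$. So the argument of $D$ is $0$ at both ends of the upper semicircle. Also $Z\ne1$ on $(0,\pi]$. Let $\vartheta$ be the continuous argument of $Z-1$ with $\vartheta(0+)=\pi/2$. From $D=\frac w{w-1}J\,(Z-1)$ we get
$$\arg D(e^{i\varphi})=\frac{\varphi-\pi}2+\Arg J(e^{i\varphi})+\vartheta(\varphi),$$
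and hence $\vartheta(\pi)=-\pi$.

On $(0,\varphi_1]\cap(0,\pi)$, however, \eqref{mod} gives $\re(1-1/Z)>0$. There $\vartheta=\Theta+\Arg(1-1/Z)>-\pi/2$ by \eqref{arg}. On $(\varphi_1,\pi]$ we have $\re(Z-1)<0$, so $\vartheta$ never takes the value $-\pi/2$. By continuity, $\vartheta(\pi)\ge-\pi/2$. This contradiction completes the proof.
\end{proof}

We can now state the exact condition for stabilizability.

\begin{thm}\label{T3}
Let $d=1$, $K=0$ and $\alpha>0$. Fix $A$ and $g$ such that {\rm(H2)} holds, and let all coefficients satisfy {\rm(H1)}. The following statements are equivalent.
\begin{itemize}
\item[(a)] $\Gamma(\alpha\delta,\nu)<1$, that is, $\alpha\delta<a_*(\nu)$.
\item[(b)] For every $b$ such that $F(m)=Am+b(m)$ is nondecreasing and $\alpha$-Lipschitz, Eq.~\eqref{E} with $h(m)=F(m)+\varepsilon m$ is stable for all sufficiently small $\varepsilon>0$.
\item[(c)] For $F(m)=\alpha m$, Eq.~\eqref{E} is stable for some $h$ that is differentiable at $0$.
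\end{itemize}
\end{thm}

\begin{proof}
Lemmas \ref{L3} and \ref{L1} show that (a) implies (b). Clearly (b) implies (c).

Assume (c), and put $k=h'(0)$. Multiply the data of \eqref{Y} by $s>0$ and divide the solution by $s$. This replaces $h$ by $h(s\,\cdot)/s$, which has the same Lipschitz constant and converges locally uniformly to $m\mapsto km$ as $s\to0$. By Gronwall's inequality, the bound $|m_t|^2\le Ce^{-\lambda t}\bar S_0$ passes to this linear feedback.

On $[0,\infty)$, every real solution of \eqref{lin} is the mean associated with the data $y_0=m_0$, $\bar v_0=-km_{\theta-1}$. So every solution of \eqref{lin} tends to zero as $t\to\infty$. By Lemma \ref{L5}, (a) holds.
\end{proof}

\begin{rem}
Theorems \ref{T1} and \ref{T2} assume that there is no drift, and Theorem \ref{T3} assumes that the feedback depends on the mean alone. We do not claim an exact criterion when a drift and a gain $K\ne0$ are both present, as in the example of \cite{WHGY}.
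\end{rem}

\section{Interacting particle systems}

Fix offsets $\theta_1,\dots,\theta_N\in[0,1)$ with empirical law $\nu_N$, and let $\sigma^i_t$ be the corresponding observation times. With independent Brownian motions $B^i$ and $m^N_t=\frac1N\sum_ix^i(t)$, consider
\begin{equation}\label{P}
\begin{cases}
\dif x^i(t)=\big(Ax^i(t)+b(m^N_t)+v^i(t)\big)\dif t+g(x^i(t),m^N_t)\dif B^i(t),\quad x^i(0)=x_0^i,\\
v^i(t)=v^i_0\ \ (t<\theta_i\delta),\qquad v^i(t)=-Kx^i(\sigma^i_t)-h(m^N_{\sigma^i_t})\ \ (t\ge\theta_i\delta).
\end{cases}
\end{equation}
Put $S^N(t)=\frac1N\sum_i\mE(|x^i(t)|^2+|v^i(t)|^2)$, and define $S_0^N$ from the data in the same way. The system is called stable if $S^N(t)\le Ce^{-\lambda t}S^N_0$ for all $\sF_0$-measurable square integrable data. We write $W_1$ for the Wasserstein distance on $[0,1)$.

The proof of (i) below follows the familiar method of comparing two systems on one long interval and then restarting, as in \cite{HMS,KMP}.

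\begin{thm}\label{T4}
Assume {\rm(H1)} and {\rm(H2)}.
\begin{itemize}
\item[(i)] If Eq.~\eqref{E} is stable for the offset law $\nu$, then there are $\eta,C,\lambda>0$ such that $S^N(t)\le Ce^{-\lambda t}S^N_0$ for all $t\ge0$ whenever $N^{-1}+W_1(\nu_N,\nu)\le\eta$.
\item[(ii)] Let $b$ and $h$ be linear and let $N\ge1$. If \eqref{P} is stable, then Eq.~\eqref{E} is stable for the offset law $\nu_N$.
\end{itemize}
\end{thm}

\begin{proof}
(i) Fix an integer $T$, and suppose first that the data $\xi_i=(x_0^i,v_0^i)$ are deterministic. Put $s_0=(S_0^N)^{1/2}$. Choose a uniform index $\iota\in\{1,\dots,N\}$ and an offset $\theta$ with law $\nu$ such that $\mE|\theta-\theta_\iota|\le\eta$. Let $m$ be the mean of the solution of \eqref{E} with data $\xi_\iota$. Then $|m_t|^2\le Ce^{-\lambda t}s_0^2$, and $m$ is $C_Ts_0$-Lipschitz on $[0,T]$.

Let $Y_\theta[\xi,a]$ denote the solution of \eqref{E} with $g=0$, a fixed offset $\theta$, data $\xi$, and a given path $a$ in place of $m$. Since the drift is affine in the state,
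$$m_t=\mE Y_\theta[\xi_\iota,m](t),\qquad x^i=Y_{\theta_i}[\xi_i,m^N]+n^i.$$
Here $n^i(t)$ is a deterministic linear functional of the path of the martingale $\int_0^\cdot g(x^i,m^N)\dif B^i$, with norm at most $C_T$. These martingales are orthogonal, so
$$\mE\Big|\frac1N\sum_in^i(t)\Big|^2\le C_Ts_0^2/N,\qquad t\le T.$$

For two offsets $\theta,\theta'$, we have $\lfloor t-\theta\rfloor=\lfloor t-\theta'\rfloor$ outside a subset of $[0,T]$ of measure $T|\theta-\theta'|$. Off this set, either both controls still equal $v_0$, or the last observation times differ by $|\theta-\theta'|$. The paths $Y_\theta[\xi,m]$ and their derivatives are bounded by $C_T(|\xi|+s_0)$. Gronwall's inequality therefore gives
$$\sup_{t\le T}\big|Y_\theta[\xi,m](t)-Y_{\theta'}[\xi,m](t)\big|\le C_T|\theta-\theta'|(|\xi|+s_0).$$
By the Cauchy--Schwarz inequality, $|m_t-\frac1N\sum_iY_{\theta_i}[\xi_i,m](t)|^2\le C_T\eta s_0^2$.

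Put $e(t)=\sup_{s\le t}\mE|m^N_s-m_s|^2$. Another application of Gronwall's inequality gives
$$\mE\big|Y_{\theta_i}[\xi_i,m^N](t)-Y_{\theta_i}[\xi_i,m](t)\big|^2\le C_T\int_0^te(s)\dif s.$$
Combining these estimates, we get $e(t)\le C_T\eta s_0^2+C_T\int_0^te(s)\dif s$, so $e(T)\le C_T\eta s_0^2$. Now apply Lemma \ref{L1}(i) to each particle with $a=m^N$. This yields
$$S^N(T)\le(Ce^{-\lambda T}+C_T\eta)S^N_0,$$
where $C,\lambda$ do not depend on $T$, and no constant depends on $N$. Choose first $T$ and then $\eta$ so that the factor is at most $\frac12$. By conditioning, the same bound holds for random data. Since $T$ is an integer, we may restart at $T,2T,\dots$ with the same offsets, and (i) follows.

(ii) Take the data $x_0^i=y_0(\theta_i)$ and $v_0^i=\bar v_0(\theta_i)$. By linearity and uniqueness, $\mE x^i(t)$ is the value at $\theta_i$ of the solution $y(t)$ of \eqref{Y} with offset law $\nu_N$. Hence $|m_t|^2\le S^N(t)\le Ce^{-\lambda t}\bar S_0$, and Lemma \ref{L1}(ii) applies.
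\end{proof}

The following example shows both effects of staggering.

\begin{exa}
The equation $\dif x=x\,\dif B$ is unstable in mean square. Consider the controlled equation
\begin{equation}\label{ex1}
\dif x(t)=-\big(x(\sigma_t)+10\,m_{\sigma_t}\big)\dif t+x(t)\dif B(t).
\end{equation}
For the one-particle equation, It\^o's formula gives $\mE|z(\delta)|^2=(e^\delta-2\delta)|z(0)|^2$, so (H2) holds for $0<\delta\le1$. In this range, Theorem \ref{T1} shows that \eqref{ex1} is stable exactly when $\delta<2/(1+10\rho(\nu))$. For uniform offsets, Theorem \ref{T2} gives stability for the same gaps when $10m$ is replaced by any nondecreasing $10$-Lipschitz function that vanishes at zero.

Next, consider
\begin{equation}\label{ex2}
\dif x(t)=\big(-x(t)+4m_t-k\,m_{\sigma_t}\big)\dif t+x(t)\dif B(t).
\end{equation}
Here (H2) holds for every $\delta$, and $\alpha=3$. By Theorem \ref{T3}, a stabilizing gain $k$ exists exactly when $\delta<a_*(\nu)/3$. Lemma \ref{L2} gives the following critical gaps.
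\begin{center}
\begin{tabular}{l|c|c}
offsets & Eq.~\eqref{ex1} & Eq.~\eqref{ex2}\\ \hline
simultaneous & $2/11\approx0.182$ & $\infty$\\
two equal groups, half a gap apart & $1/3$ & $\frac23\log3\approx0.732$\\
uniform & $2/(1+40/\pi^2)\approx0.396$ & $2/3$
\end{tabular}
\end{center}
By Theorem \ref{T4}(i), the stable cases remain stable for large particle systems whose offsets approximate these laws.

The infinite entry is fragile. If a fraction $p$ of the particles is late by half a gap, then $\Gamma(a,\nu)=p(1-p)(e^{a/2}-1)^2$. The critical gap for \eqref{ex2} becomes
$$\frac23\log\Big(1+\frac1{\sqrt{p(1-p)}}\Big).$$
For $p=0.01$ this is about $1.60$. Beyond this gap, by Theorem \ref{T4}(ii), no gain $k$ stabilizes a system of one hundred particles in which a single clock is late by half a gap.
\end{exa}

\begin{thebibliography}{99}\small

\bibitem{BBM} S. Bernard, J. B\'elair and M. C. Mackey, Sufficient conditions for stability of linear differential equations with distributed delay, \emph{Discrete Contin. Dyn. Syst. Ser. B} 1 (2001), 233--256.

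\bibitem{CKF} M. Cantoni, C.-Y. Kao and M. A. Fabbro, Integral quadratic constraints for asynchronous sample-and-hold links, arXiv:1912.10323.

\bibitem{CLY} X. Chen, X. Li and C. Yuan, The delay feedback control for the McKean--Vlasov stochastic differential equations with common noise, arXiv:2311.11703.

\bibitem{FHS} M. Funakubo, T. Hara and S. Sakata, On the uniform asymptotic stability for a linear integro-differential equation of Volterra type, \emph{J. Math. Anal. Appl.} 324 (2006), 1036--1049.

\bibitem{HMS} D. J. Higham, X. Mao and A. M. Stuart, Exponential mean-square stability of numerical solutions to stochastic differential equations, \emph{LMS J. Comput. Math.} 6 (2003), 297--313.

\bibitem{KMP} D. Kalise, L. M. Moschen and G. A. Pavliotis, Mean-field feedback control on $N$-agent swarms: long-time local stabilization guarantees, arXiv:2612.45336.

\bibitem{KKKK} A. F. Kleptsyn, V. S. Kozyakin, M. A. Krasnosel'skii and N. A. Kuznetsov, Desynchronization of linear systems, \emph{Math. Comput. Simulation} 26 (1984), 423--431.

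\bibitem{Kr} M. G. Krein, On certain problems on the maximum and minimum of characteristic values and on the Lyapunov zones of stability, \emph{Amer. Math. Soc. Transl.} (2) 1 (1955), 163--187.

\bibitem{L} A. Lamperski, Stability of asynchronous networked control systems with probabilistic clocks, arXiv:1410.0650.

\bibitem{LGYG} Z. Liu, S. Gao, C. Yuan and Q. Guo, Propagation of chaos in infinite horizon and numerical stability for stochastic McKean--Vlasov equations, arXiv:2312.12699.

\bibitem{M} X. Mao, Stabilization of continuous-time hybrid stochastic differential equations by discrete-time feedback control, \emph{Automatica} 49 (2013), 3677--3681.

\bibitem{MR} A. Megretski and A. Rantzer, System analysis via integral quadratic constraints, \emph{IEEE Trans. Automat. Control} 42 (1997), 819--830.

\bibitem{MXS} X. Meng, L. Xie and Y. C. Soh, Asynchronous periodic event-triggered consensus for multi-agent systems, \emph{Automatica} 84 (2017), 214--220.

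\bibitem{Mi} M. Mitzenmacher, How useful is old information?, \emph{IEEE Trans. Parallel Distrib. Syst.} 11 (2000), 6--20.

\bibitem{N} Y. Nesterov, \emph{Introductory Lectures on Convex Optimization}, Kluwer, 2004.

\bibitem{RF} V. S. Ritchey and G. F. Franklin, A stability criterion for asynchronous multirate linear systems, \emph{IEEE Trans. Automat. Control} 34 (1989), 529--535.

\bibitem{WOH} M. Wakaiki, K. Okano and J. P. Hespanha, Stabilization of systems with asynchronous sensors and controllers, arXiv:1601.07888.

\bibitem{WHGY} H. Wu, J. Hu, S. Gao and C. Yuan, Stabilization of stochastic McKean--Vlasov equations with feedback control based on discrete-time state observation, \emph{SIAM J. Control Optim.} 60 (2022), 2884--2901; arXiv:2110.11544.

\bibitem{XSR} F. Xiao, Y. Shi and W. Ren, Robustness analysis of asynchronous sampled-data multiagent networks with time-varying delays, \emph{IEEE Trans. Automat. Control} 63 (2018), 2145--2152.

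\end{thebibliography}
\end{document}
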